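\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\def\Tr{\operatorname{Tr}}
\def\Herm{\operatorname{Herm}}
\def\>{\rangle}\def\<{\langle}
\def\id{\mathsf{id}}
\def\one{\mathds{1}}
\def\CC{\mathbb{C}}
\def\sH{\mathcal{H}}\def\sK{\mathcal{K}}
\def\sT{\mathcal{T}}\def\sW{\mathcal{W}}
\def\mE{\mathcal{E}}\def\mL{\mathcal{L}}\def\mD{\mathcal{D}}
\def\qR{\boldsymbol{\mathsf{R}}}
\def\qS{\boldsymbol{\mathsf{S}}}
\def\qT{\boldsymbol{\mathsf{T}}}
\def\proj#1{|#1\>\<#1|}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Auxiliary models in the quantum Blackwell theorem:\\
two states are enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
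\maketitle

\begin{abstract}
A family of quantum states can do at least as well as another in every
statistical decision problem without being convertible into it by a
channel. Buscemi showed that the two orderings agree once both
families are tensored with a tomographically complete auxiliary
family. For targets of dimension $d\ge2$, this takes at least $d^2$
auxiliary states. We ask how many are really needed, if one auxiliary
family is to work for all finite-dimensional sources and all targets
of dimension at most $d$. When the auxiliary system has dimension $d$,
we prove that completeness is necessary. In dimension $d+1$, three
states suffice, and only one fixed measurement has to be compared. In
dimension $d^2+1$, two states suffice, which is the minimum in any
dimension. The constructions replace teleportation by a method that
reads a channel off a single measurement operator. As a consequence,
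semiquantum games with two fixed questions per player characterize
convertibility into any state on $\CC^d\otimes\CC^d$ by local
operations and shared randomness. In particular, they detect every
entangled state on that space.
\end{abstract}

\section{Introduction}

There are two natural ways to say that one family of probability
distributions is better than another. It may give at least the same
expected payoff in every decision problem, or it may be convertible
into the other by a Markov kernel. The Blackwell-Sherman-Stein theorem
says that these conditions are equivalent~\cite{blackwell}. For
families of density matrices, with channels in place of Markov
kernels, the equivalence fails. Transposition preserves all optimal
payoffs but is not a channel, and Matsumoto~\cite{matsumoto-ex} showed
that the ordering by payoffs does not even provide a positive
trace-preserving map.

Shmaya~\cite{shmaya} and Chefles~\cite{chefles} obtained quantum
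versions of the theorem by bringing in an entangled auxiliary system.
Buscemi~\cite{buscemi} then showed that entanglement can be replaced
by \emph{completeness}. Let $\qR=(\rho_\theta)$ and
$\qS=(\sigma_\theta)$ be two families, the second acting on $\CC^d$,
and let $\qT=(\tau_\xi)$ be a family of states spanning the $d\times d$
matrices. Then a channel takes $\qR$ to $\qS$ exactly when
$(\tau_\xi\otimes\rho_\theta)$ does at least as well as
$(\tau_\xi\otimes\sigma_\theta)$ in every decision problem. The proof
simulates a Bell measurement, identifies its effect on the auxiliary
system by tomography, and uses the simulating measurement for
teleportation.

Completeness has since become the standard hypothesis. It appears in
the comparison of channels~\cite{buscemi-degr}, in Jen\v{c}ov\'a's
approximate randomization criterion~\cite{jencova}, and, in dual form,
in a recent criterion for measurement simulation~\cite{torii}. It also
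underlies semiquantum games~\cite{buscemi-games} and
measurement-device-independent entanglement
witnesses~\cite{branciard}. Several works vary the auxiliary resource.
Matsumoto~\cite{matsumoto-rand} removes it by allowing quantum
decisions. Churilov~\cite{churilov} bounds its dimension while
allowing all input states. Bylicka, Johansson and Ac\'in~\cite{bylicka}
detect the failure of complete positivity along an invertible
evolution with two states and an ancilla of dimension $d+1$, but these
are joint states of system and ancilla, chosen according to the
evolution. Rosset et al.~\cite{rosset} obtain valid entanglement
bounds from incomplete sets of inputs, without a guarantee that every
entangled state is detected. We know of no earlier work that asks
whether a fixed incomplete family can play the role of $\qT$ for all
$\qR$ and $\qS$.

This paper answers that question. Call $\qT$ \emph{$d$-universal} if
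Buscemi's equivalence holds with $\qT$ for every finite-dimensional
$\qR$ and every $\qS$ of dimension at most $d$. For every $d\ge2$ we
prove that:
\begin{enumerate}
\item there is a $d$-universal family of \emph{two} states on
$\CC^{d^2+1}$;
\item there is a $d$-universal family of \emph{three} states on
$\CC^{d+1}$;
\item on $\CC^d$ only complete families are $d$-universal, and in
smaller dimension no family is.
\end{enumerate}
Thus the hypothesis of~\cite{buscemi} cannot be weakened in the
dimension where it was stated, yet one more dimension lowers the
number of states from $d^2$ to at most three. With a larger system,
one unknown bit, encoded in a single copy, is enough. The same pair of
states gives binary versions of the comparison theorems for
information structures and for semiquantum games.

The constructions do not perform tomography on the auxiliary system.
They use a measurement with one distinguished outcome. One linear
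equation between probabilities forces each of the \emph{other}
elements of a simulating measurement to be supported on a known
auxiliary vector. The probabilities of those other outcomes then
determine how the distinguished element acts on the model, and a
corner of this element is the Choi operator of the desired channel.
The support argument is the complementary slackness of quantum
decision theory~\cite{holevo,ykl}; a similar argument serves to
self-test extremal measurements in~\cite{navascues}. The main
difficulty is to force enough supports with two or three states while
also making the extracted map trace-preserving.

Section~\ref{sec:defs} recalls the orderings and defines universality.
Section~\ref{sec:extract} develops the extraction method.
Section~\ref{sec:two} proves the main result, on two states, and
Section~\ref{sec:dim} treats the dimensions $d+1$ and $d$.
Section~\ref{sec:games} contains the applications to bipartite states,
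and Section~\ref{sec:concl} says what remains open. An algebraic lemma
is proved in the Appendix.

\section{Comparison with an auxiliary model}\label{sec:defs}

Hilbert spaces are finite-dimensional, parameter and outcome sets are
finite, and $d\ge2$ is fixed. We write $\Herm(\sH)$ for the real space
of Hermitian operators on $\sH$, and $\Tr_1,\Tr_2$ for the partial
traces over the first and second tensor factors. A \emph{channel} is a
completely positive trace-preserving map.

A \emph{quantum statistical model} $\qR=(\Theta,\sH,(\rho_\theta))$ is
a family of density matrices on $\sH$ indexed by $\Theta$. It is
\emph{complete} if its states span $\Herm(\sH)$. Its composition with
$\qT=(\Xi,\sK,(\tau_\xi))$ is
$\qT\times\qR=(\Xi\times\Theta,\sK\otimes\sH,(\tau_\xi\otimes\rho_\theta))$.

\begin{definition}[Information Ordering and Sufficiency]
Let $\qR=(\Theta,\sH,(\rho_\theta))$ and
$\qS=(\Theta,\sH',(\sigma_\theta))$. For a real payoff function
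$\ell(\theta,i)$, where $i$ ranges over a set of decisions, put
\[
\$(\qR,\ell):=\max_{(M_i)\ \mathrm{POVM}}\frac1{|\Theta|}
\sum_{\theta,i}\ell(\theta,i)\Tr[M_i\rho_\theta].
\]
We write $\qR\supset\qS$ if $\$(\qR,\ell)\ge\$(\qS,\ell)$ for all
decision sets and all $\ell$. We write $\qR\succ\qS$ if some channel
$\mE$ satisfies $\mE(\rho_\theta)=\sigma_\theta$ for all $\theta$.
\end{definition}

A POVM $M$ on $\sH$ \emph{simulates} a POVM $N$ on $\sH'$ if
$\Tr[M_i\rho_\theta]=\Tr[N_i\sigma_\theta]$ for all $i$ and $\theta$.
We start from Theorem~3 and Proposition~5 of~\cite{buscemi}, in the
following form.

\begin{theorem}[Buscemi]\label{thm:buscemi}
\leavevmode
\begin{enumerate}
\item $\qR\supset\qS$ if and only if every POVM on $\sH'$ is simulated
by a POVM on $\sH$.
\item If $\qR\succ\qS$, then $\qT\times\qR\supset\qT\times\qS$ for
every $\qT$. Conversely, if $\qT\times\qR\supset\qT\times\qS$ for one
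complete $\qT$ with $\sK\cong\sH'$, then $\qR\succ\qS$.
\end{enumerate}
\end{theorem}

\begin{definition}[Universal Auxiliary Models]
A model $\qT$ is \emph{$d$-universal} if
\[
\qT\times\qR\supset\qT\times\qS\quad\Longrightarrow\quad\qR\succ\qS
\]
for all models $\qR,\qS$ with a common parameter set and
$\dim\sH'\le d$. No bound is placed on $\dim\sH$ or on $|\Theta|$.
\end{definition}

\begin{remark}\label{rem:reduce}
Neither ordering changes if a model is embedded in a larger space, or
restricted to a subspace containing the supports of its states. We may
therefore take $\sH'=\CC^d$ and assume that the average of the
$\rho_\theta$ is positive definite. By part~1 of
Theorem~\ref{thm:buscemi}, universality depends only on the linear
span of the $\tau_\xi$.
\end{remark}

\begin{remark}\label{rem:real}
If all $\tau_\xi$ are real in some orthonormal basis, then $\qT$ is
not $d$-universal. To see this, let $\qR$ be complete on $\CC^d$ and
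let $\sigma_\theta=\rho_\theta^{\mathsf T}$. Each POVM for
$\qT\times\qS$ is simulated by its transpose, but transposition is not
a channel. This rules out every model with one state. It also rules
out commuting families and pairs of pure states.
\end{remark}

We use Choi's correspondence~\cite{choi} with the following
convention. Channels $\mE$ from $\sH$ to $\CC^d$ correspond
bijectively to operators $C\ge0$ on $\CC^d\otimes\sH$ with
$\Tr_1C=\one$, through
\begin{equation}\label{eq:choi}
\mE(X)=\bigl(\Tr_2[C(\one\otimes X)]\bigr)^{\mathsf T}.
\end{equation}
The identity channel has Choi operator $d\Psi$, where
$\Psi=d^{-1}\sum_{j,k=1}^d|j\>\<k|\otimes|j\>\<k|$ is the maximally
entangled state.

\section{Extracting channels from measurements}\label{sec:extract}

Let $\sK$ have the orthonormal basis $|0\>,\dots,|n-1\>$. Let $\sK_0$
be the orthogonal complement of $|0\>$, and let $\Pi_0$ be the
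projector onto $\sK_0$. We specify an auxiliary model by positive
definite operators $G$ and $T_0,T_1,\dots$ on $\sK$, setting
\begin{equation}\label{eq:tau}
\tau_\xi:=\frac{G^{1/2}T_\xi G^{1/2}}{\Tr[GT_\xi]},
\qquad \sT:=\operatorname{span}_{\mathbb R}\{T_\xi\}.
\end{equation}
To a POVM $\widehat M$ on $\sK\otimes\sH$ we associate the operators
$M_s=(G^{1/2}\otimes\one)\widehat M_s(G^{1/2}\otimes\one)$. This is a
bijection onto the families with
\begin{equation}\label{eq:gpovm}
M_s\ge0,\qquad\sum_sM_s=G\otimes\one,
\end{equation}
which we call \emph{$G$-POVMs}. We identify the two descriptions. The
\emph{table} of $M$ on a state $\rho$ is
\[
p(s|\xi):=\Tr[\widehat M_s(\tau_\xi\otimes\rho)]
=\frac{\Tr[M_s(T_\xi\otimes\rho)]}{\Tr[GT_\xi]}.
\]
In this notation, $\sT$ can be chosen first and $G$ afterwards.

\begin{definition}[Exposed Vectors]\label{def:exposed}
A vector $|w\>\in\sK$ with $\<0|w\>\ne0$ is \emph{exposed} if there is
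$t\in\sT$ such that the compression of $t$ to $\sK_0$ is positive
definite, $t$ is not positive semidefinite, and $t|w\>\in\CC|0\>$.
\end{definition}

\begin{lemma}\label{lem:exposed}
If $|w\>$ is exposed, there is $t'\in\sT$ such that $\proj0+t'$ is
positive semidefinite with kernel $\CC|w\>$.
\end{lemma}

\begin{proof}
Write $t|w\>=-c\<0|w\>|0\>$. The number $c$ is real, because
$\<w|t|w\>=-c|\<0|w\>|^2$. The Hermitian operator $t+c\proj0$
annihilates $|w\>$, and its quadratic form is positive definite on the
complementary subspace $\sK_0$. It is therefore positive semidefinite
with kernel $\CC|w\>$. Since $t$ is not positive semidefinite, $c>0$.
Take $t'=t/c$.
\end{proof}

\begin{definition}[Extractors]\label{def:extractor}
An \emph{extractor} consists of exposed vectors
$|w_1\>,\dots,|w_m\>$, an operator $Q\in\Herm(\sK)$ and a linear map
$J:\CC^d\to\sK_0$ such that
\begin{equation}\label{eq:extractor}
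\<w_s|Q|w_s\>=0\ \text{ for all }s,\qquad
\Pi_0Q\Pi_0=JJ^\dag,\qquad \eta:=\Tr[QG]>0.
\end{equation}
A $G$-POVM $(M_0,\dots,M_m)$ on $\sK\otimes\sH$ is \emph{adapted} to
the extractor if $M_0$ is supported on $\sK_0\otimes\sH$ and, for
$s\ge1$, $M_s=\proj{w_s}\otimes A_s$ with $A_s\ge0$. We then put
\begin{equation}\label{eq:CM}
C_M:=\eta^{-1}(J^\dag\otimes\one)M_0(J\otimes\one).
\end{equation}
\end{definition}

The next lemma shows that adaptedness can be read from a table, and
that every adapted measurement contains a channel.

\begin{lemma}\label{lem:extract}
Fix the auxiliary model and an extractor. There are an affine function
$\Delta$ of tables and matrices
$\Gamma_0,\dots,\Gamma_m\in\Herm(\CC^d)$ with the following
properties, for every $\sH$ and every $G$-POVM $(M_0,\dots,M_m)$ on
$\sK\otimes\sH$.
\begin{enumerate}
\item Let $p$ be the table of $M$ on $\rho$. Then $\Delta(p)\ge0$,
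with equality if $M$ is adapted. If $\rho>0$, equality holds only if
$M$ is adapted.
\item If $M$ is adapted, then $C_M$ is the Choi operator of a channel
$\mE_M$, and for every operator $X$ on $\sH$,
\begin{equation}\label{eq:readout}
\mE_M(X)=\sum_{s=0}^m\Tr[\widehat M_s(\tau_0\otimes X)]\,\Gamma_s.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exposed}, choose $t_s\in\sT$ such that
$P_s:=\proj0+t_s\ge0$ has kernel $\CC|w_s\>$, for $s\ge1$. Put $t_0=0$
and $P_0=\proj0$, whose kernel is $\sK_0$. By~\eqref{eq:gpovm},
\[
\sum_s\Tr[M_s(P_s\otimes\rho)]
=\<0|G|0\>+\sum_s\Tr[M_s(t_s\otimes\rho)].
\]
Each $t_s$ is a fixed linear combination of the $T_\xi$, so the
right-hand side is an affine function $\Delta(p)$. Every term on the
left is nonnegative, and vanishes if $M_s$ is supported on
$(\ker P_s)\otimes\sH$. For $\rho>0$ it vanishes only in that case.
This proves part~1.

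Let $M$ be adapted. Multiply the sum in~\eqref{eq:gpovm} by
$Q\otimes\one$ and trace out $\sK$. The terms with $s\ge1$ disappear.
In the term $s=0$ we may replace $Q$ by $\Pi_0Q\Pi_0=JJ^\dag$. The
result is $\Tr_1C_M=\one$. Since $C_M\ge0$, it defines a channel.
Substituting $M_0=G\otimes\one-\sum_{s\ge1}M_s$ in~\eqref{eq:CM} gives
\[
\mE_M(X)^{\mathsf T}=\eta^{-1}J^\dag
\Bigl(\Tr[X]\,G-\sum_{s\ge1}\Tr[A_sX]\,\proj{w_s}\Bigr)J.
\]
Equation~\eqref{eq:readout} now follows from
\[
\Tr X=\sum_{s\ge0}\Tr[\widehat M_s(\tau_0\otimes X)],\qquad
\Tr[A_sX]=\frac{\Tr[GT_0]}{\<w_s|T_0|w_s\>}
\Tr[\widehat M_s(\tau_0\otimes X)].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:extract}
Let $N$ be an adapted $G$-POVM on $\sK\otimes\sH'$. Suppose that $N$,
as a measurement on $\qT\times\qS$, is simulated by a measurement on
$\qT\times\qR$. Then there is a channel $\mE$ with
$\mE(\rho_\theta)=\mE_N(\sigma_\theta)$ for all $\theta$.
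\end{proposition}

\begin{proof}
Let $\bar\rho$ and $\bar\sigma$ be the averages of the two families.
By compressing to the support of $\bar\rho$, we may assume
$\bar\rho>0$. Let $M$ simulate $N$. The table of $M$ on $\bar\rho$
equals that of $N$ on $\bar\sigma$, so $\Delta$ vanishes on it and $M$
is adapted. Equation~\eqref{eq:readout}, applied to both $M$ and $N$,
gives $\mE_M(\rho_\theta)=\mE_N(\sigma_\theta)$.
\end{proof}

To prove universality, it remains to find adapted measurements $N$ for
which $\mE_N$ equals or approaches the identity.

\section{A universal pair of states}\label{sec:two}

\begin{theorem}\label{thm:two}
For every $d\ge2$ there is a $d$-universal model consisting of two
positive definite states on $\CC^{d^2+1}$.
\end{theorem}

We first construct the pair, together with data that satisfy
Definition~\ref{def:extractor} except that $\eta=0$. Moving the exposed
vectors slightly, with the two states held fixed, will then produce
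extractors.

Put $D=d^2$ and $\sK=\CC^{D+1}$, and let
\[
B:=\sum_{j=1}^D\bigl(j\proj j-|0\>\<j|-|j\>\<0|\bigr).
\]
Take $T_0=\one$ and $T_1=B+(1+\|B\|)\one$. For $0<\lambda<1$ define
\[
|w(\lambda)\>:=|0\>+\sum_{j=1}^D\frac{|j\>}{j-\lambda}.
\]
These vectors are exposed by $t=B-\lambda\one$. Indeed, its
compression to $\sK_0$ is diagonal with entries $j-\lambda>0$, we have
$\<0|t|0\>=-\lambda<0$, and $\<j|t|w(\lambda)\>=0$ for $j\ge1$.

Let $\pi(\lambda)=\prod_{j=1}^D(j-\lambda)$. By partial fractions,
\begin{equation}\label{eq:fractions}
\operatorname{span}\bigl\{1,\ (j-\lambda)^{-1},\ (j-\lambda)^{-2}:
1\le j\le D\bigr\}=\bigl\{r/\pi^2:\deg r\le2D\bigr\}.
\end{equation}
Fix the points $\lambda_s=s/(2D+1)$ for $s=1,\dots,2D$, and put
\[
f(\lambda):=\frac{\prod_s(\lambda-\lambda_s)}{\pi(\lambda)^2},\qquad
q_j:=\frac{\prod_s(j-\lambda_s)}{\prod_{k\ne j}(k-j)^2}>0.
\]
Thus $q_j$ is the coefficient of $(j-\lambda)^{-2}$ in $f$. Choose
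vectors $|\psi_1\>,\dots,|\psi_D\>$ in $\CC^d$ such that the operators
$\proj{\psi_j}$ form a basis of $\Herm(\CC^d)$, and scale them so that
$\<\psi_j|\psi_j\>=q_j$. The map
\[
J:=\sum_{j=1}^D|j\>\<\psi_j|
\]
from $\CC^d$ to $\sK_0$ is injective. The real rational function
\[
\<w(\lambda)|JJ^\dag|w(\lambda)\>
=\sum_{j,k}\frac{\<\psi_j|\psi_k\>}{(j-\lambda)(k-\lambda)}
\]
has the same double-pole coefficients as $f$. Subtracting it from $f$
therefore leaves $\beta_0+2\sum_j\beta_j/(j-\lambda)$, with real
coefficients. The operator
\[
Q:=JJ^\dag+\beta_0\proj0+\sum_{j=1}^D\beta_j(|0\>\<j|+|j\>\<0|)
\]
then satisfies
\begin{equation}\label{eq:Qf}
\<w(\lambda)|Q|w(\lambda)\>=f(\lambda),\qquad\Pi_0Q\Pi_0=JJ^\dag.
\end{equation}
Finally, let $E$ be the projector onto the orthogonal complement of
the range of $J$ in $\sK_0$, and set
\begin{equation}\label{eq:G2}
G:=E+\sum_{s=1}^{2D}\proj{w(\lambda_s)}.
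\end{equation}
For a nonzero vector $|v\>$, the function $\<v|w(\lambda)\>$ has at
most $D$ zeros. Hence $G>0$, and~\eqref{eq:tau} defines a pair of
positive definite states $\qT=(\tau_0,\tau_1)$.

\begin{lemma}\label{lem:two}
Let $C$ be a positive definite operator on $\CC^d\otimes\CC^d$ with
$\Tr_1C=\one$. For the pair just constructed, there are an extractor
with $m=2D$ and an adapted $G$-POVM $N$ on $\sK\otimes\CC^d$ such that
$C_N=C$.
\end{lemma}

\begin{proof}
\emph{The extractor.} The zeros $\lambda_s$ of $f$ are simple. For
small $\varepsilon\ge0$, the function $f+\varepsilon$ therefore has
distinct zeros $\lambda_s(\varepsilon)\in(0,1)$, continuous in
$\varepsilon$, with $\lambda_s(0)=\lambda_s$. Put
\[
|w_s^\varepsilon\>:=|w(\lambda_s(\varepsilon))\>,\qquad
Q_\varepsilon:=Q+\varepsilon\proj0.
\]
By~\eqref{eq:Qf}, we have
$\<w_s^\varepsilon|Q_\varepsilon|w_s^\varepsilon\>=0$ and
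$\Pi_0Q_\varepsilon\Pi_0=JJ^\dag$. Since $EJ=0$,
\[
\eta=\Tr[Q_\varepsilon G]=\sum_s\bigl(f(\lambda_s)+\varepsilon\bigr)
=2D\varepsilon.
\]
So $((w_s^\varepsilon),Q_\varepsilon,J)$ is an extractor for every
small $\varepsilon>0$.

\emph{The distinguished element.} Expand
$C=\sum_j\proj{\psi_j}\otimes Z_j$ with $Z_j$ Hermitian. The condition
$\Tr_1C=\one$ reads $\sum_jq_jZ_j=\one$. Define
\[
Z:=\sum_{j=1}^D\proj j\otimes Z_j,\qquad N_0:=E\otimes\one+\eta Z.
\]
Then $N_0$ is supported on $\sK_0\otimes\CC^d$, and
$(J^\dag\otimes\one)N_0(J\otimes\one)=\eta C$. Split $\sK_0$ into the
ranges of $J$ and $E$, and let $Z^{11},Z^{12},Z^{21},Z^{22}$ be the
corresponding blocks of $Z$. As $C>0$, we have $Z^{11}>0$. The Schur
complement of the block $\eta Z^{11}$ in $N_0$ is
\[
\one+\eta\bigl(Z^{22}-Z^{21}(Z^{11})^{-1}Z^{12}\bigr).
\]
Hence $N_0\ge0$ for small $\varepsilon>0$.

\emph{The other elements.} Let $\sW$ be the space of real symmetric
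matrices $X$ on $\sK$ that obey the Loewner-type relations
\[
(k-j)X_{jk}=X_{0j}-X_{0k},\qquad 1\le j<k\le D.
\]
The entries $X_{00},X_{0j},X_{jj}$ are free coordinates, so
$\dim\sW=2D+1$. This space contains every $\proj j$ with $j\ge1$, and
every $\proj{w(\lambda)}$.

The $2D$ operators $\proj{w_s^\varepsilon}$ are linearly independent.
Indeed, by~\eqref{eq:fractions}, a linear relation among them would
also hold among the values of $r/\pi^2$ at the points
$\lambda_s(\varepsilon)$, for every $r$ of degree at most $2D$; and $r$
can be chosen to vanish at all but any one of these points. These
operators are orthogonal to $Q_\varepsilon$ in the trace inner
product, whereas $\<1|Q_\varepsilon|1\>=q_1>0$. Together with $\proj1$
they thus form a basis of $\sW$. This basis is continuous in
$\varepsilon$, including at $\varepsilon=0$.

We can consequently write
\begin{equation}\label{eq:remainder}
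\begin{split}
G\otimes\one-N_0&=\sum_s\proj{w(\lambda_s)}\otimes\one-\eta Z\\
&=\proj1\otimes A_*^\varepsilon
+\sum_s\proj{w_s^\varepsilon}\otimes A_s^\varepsilon,
\end{split}
\end{equation}
with unique Hermitian coefficients that are continuous in
$\varepsilon$. Multiplying by $Q_\varepsilon\otimes\one$ and tracing
out $\sK$ gives
\[
q_1A_*^\varepsilon=\eta\one-\eta\sum_jq_jZ_j=0.
\]
At $\varepsilon=0$ we have $A_s^0=\one$ for all $s$. Hence
$A_s^\varepsilon>0$ for small $\varepsilon>0$. The operators $N_0$ and
$N_s:=\proj{w_s^\varepsilon}\otimes A_s^\varepsilon$ then form an
adapted $G$-POVM with $C_N=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose that $\qT\times\qR\supset\qT\times\qS$, with $\sH'=\CC^d$. For
$0<\delta<1$, the channel
\begin{equation}\label{eq:depol}
\mD_\delta(X):=(1-\delta)X+\delta\Tr[X]\,\one/d
\end{equation}
has a positive definite Choi operator. Lemma~\ref{lem:two} gives an
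extractor and an adapted $N$ with $\mE_N=\mD_\delta$. By
Theorem~\ref{thm:buscemi}, $N$ can be simulated on $\qT\times\qR$.
Proposition~\ref{prop:extract} then gives a channel $\mE_\delta$ with
$\mE_\delta(\rho_\theta)=\mD_\delta(\sigma_\theta)$ for all $\theta$.
The channels from $\sH$ to $\CC^d$ form a compact set, and any limit
point of $\mE_\delta$ as $\delta\to0$ takes $\rho_\theta$ to
$\sigma_\theta$.
\end{proof}

\begin{remark}
The measurement in this proof depends on $\delta$, but it always has
$2d^2+1$ outcomes, and the two states depend only on $d$. By
Remark~\ref{rem:reduce}, we may replace $\tau_1$ by
$(1-a)\tau_0+a\tau_1$ for any $0<a\le1$. The states of a universal
pair can thus be arbitrarily close to each other.
\end{remark}

\section{The role of the auxiliary dimension}\label{sec:dim}

With a third state, the limit in the last proof becomes unnecessary
and the dimension drops to $d+1$. Let $\sK=\CC^{d+1}$, let
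$U=\sum_{k=0}^{d-1}|k+1\>\<k|$, and take
\begin{equation}\label{eq:toeplitz}
T_0=\one,\qquad T_1=3\one+U+U^\dag,\qquad
T_2=3\one+\mathrm{i}(U-U^\dag).
\end{equation}
The following fact is proved in Appendix~\ref{app:a}.

\begin{lemma}\label{lem:span}
For the span $\sT$ of the operators~\eqref{eq:toeplitz}, there are
$Q\in\Herm(\sK)$ with $\Pi_0Q\Pi_0=\Pi_0$ and exposed vectors
$|w_1\>,\dots,|w_m\>$, with $m=(d+1)^2-1$, such that the operators
$\proj{w_s}$ form a basis of
$Q^\perp:=\{X\in\Herm(\sK):\Tr[QX]=0\}$.
\end{lemma}

\begin{theorem}\label{thm:three}
For every $d\ge2$ there are a model $\qT$ of three positive definite
states on $\CC^{d+1}$ and a POVM $\widehat N$ with $(d+1)^2$ outcomes
on $\CC^{d+1}\otimes\CC^d$ such that, for all $\qR$ and $\qS$ with a
common parameter set and $\sH'=\CC^d$, the following are equivalent:
\begin{enumerate}
\item $\qR\succ\qS$;
\item $\qT\times\qR\supset\qT\times\qS$;
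\item the measurement $\widehat N$ on $\qT\times\qS$ is simulated by a
measurement on $\qT\times\qR$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:buscemi} gives $1\Rightarrow2\Rightarrow3$ for any
$\qT$ and $\widehat N$. Take $Q$ and $|w_s\>$ from
Lemma~\ref{lem:span}, and let $J$ be a unitary from $\CC^d$ onto
$\sK_0$. Put $N_0=d(J\otimes\one)\Psi(J^\dag\otimes\one)$. Then
$\Tr_1[(Q\otimes\one)N_0]=\one$ and $\Tr[Q\Pi_0]=d$. Hence
$N_0-d^{-1}\Pi_0\otimes\one$ lies in $Q^\perp\otimes\Herm(\CC^d)$,
that is,
\[
N_0=d^{-1}\Pi_0\otimes\one+\sum_{s=1}^m\proj{w_s}\otimes F_s
\]
for some Hermitian $F_s$. Choose $\kappa>\max_s\|F_s\|$ and define
\[
G:=d^{-1}\Pi_0+\kappa\sum_{s=1}^m\proj{w_s},\qquad
N_s:=\proj{w_s}\otimes(\kappa\one-F_s).
\]
We have $G>0$ because $\<0|w_s\>\ne0$, and $\Tr[QG]=1$. Thus
$((w_s),Q,J)$ is an extractor, and $N$ is an adapted $G$-POVM with
$C_N=d\Psi$. So $\mE_N=\id$, and Proposition~\ref{prop:extract} gives
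$3\Rightarrow1$.
\end{proof}

\begin{remark}
Every triple close enough to this one is also $d$-universal. Keep $G$
and perturb the $T_\xi$. The conditions of
Definition~\ref{def:exposed} persist for nearby vectors $|w_s'\>$,
obtained by solving $t|w\>\in\CC|0\>$ with the perturbed $t$ and the
same $\<0|w\>$. The operators $\proj{w_s'}$ span $(Q')^\perp$ for some
$Q'$ near $Q$. Take $J'=(\Pi_0Q'\Pi_0)^{1/2}J$, and determine $N_0'$ on
$\sK_0\otimes\CC^d$ by requiring~\eqref{eq:CM} to equal $d\Psi$. Then
$G\otimes\one-N_0'$ lies in $(Q')^\perp\otimes\Herm(\CC^d)$, and its
coefficients are close to $\kappa\one-F_s>0$.
\end{remark}

The extra dimension in Theorem~\ref{thm:three} cannot be spared, even
if one allows $d^2-1$ states.

\begin{theorem}\label{thm:complete}
Let $d\ge2$. A model $\qT$ with $\dim\sK\le d$ is $d$-universal if and
only if $\dim\sK=d$ and $\qT$ is complete.
\end{theorem}

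The proof compares a noisy model with one subject to erasure. It needs
an estimate that holds uniformly over all decision problems.

\begin{lemma}\label{lem:gap}
Let $W\in\Herm(\CC^d)$ not be a multiple of $\one$, and fix an integer
$m$. There is $c>0$ with the following property. Suppose that
$V_1,\dots,V_m$ are $d\times d$ matrices, that $Z_1,\dots,Z_m$ are
positive semidefinite operators on $\CC^d\otimes\CC^d$, and that
$A\in\Herm(\CC^d)$. Assume that
\begin{equation}\label{eq:kraus}
\sum_iV_iXV_i^\dag=\Tr[X]\,\one\quad\text{for all }X,
\end{equation}
that $\Tr_2Z_i\ge A$ for all $i$, and that
$F:=\Tr_1[(W\otimes\one)Z_i]$ does not depend on $i$. Put
$\widetilde Z_i=(V_i^\dag\otimes\one)Z_i(V_i\otimes\one)$ and
\[
a_i:=\Tr[V_i^\dag(\Tr_2Z_i-A)V_i],\qquad
b_i:=\Tr[(\one-\Psi)\widetilde Z_i].
\]
Then $\sum_i(a_i+b_i)\ge c\Tr A$.
\end{lemma}

\begin{proof}
All $a_i$ and $b_i$ are nonnegative. From $\sum_iV_iV_i^\dag=d\one$ we
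obtain
\begin{equation}\label{eq:total}
\sum_i\Tr\widetilde Z_i=d\Tr A+\sum_ia_i.
\end{equation}
If no $c$ works, then after scaling there is a sequence of such data
with $\Tr A=1$ and $\sum_i(a_i+b_i)\to0$. The $V_i$ are bounded, and
so are the $\widetilde Z_i$ by~\eqref{eq:total}. Along a subsequence,
\[
V_i\to V_i^\infty,\qquad\widetilde Z_i\to c_i\Psi,\qquad
c_i\ge0,\qquad\sum_ic_i=d,
\]
where the form of the second limit follows from $b_i\to0$. The
operator $\Tr_2\widetilde Z_i-V_i^\dag AV_i$ is positive with trace
$a_i$. Therefore
\begin{equation}\label{eq:limit}
V_i^\dag AV_i\to(c_i/d)\one.
\end{equation}
Some $c_i$ is positive. Since $V_i$ is a \emph{square} matrix,
\eqref{eq:limit} forces $A>0$ eventually. As $\Tr A=1$, we may assume
that $A$ converges too. Using~\eqref{eq:limit} again, its limit is
positive definite, and $V_i^\infty$ is invertible if $c_i>0$ and zero
if $c_i=0$.

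For $c_i>0$ it follows that $Z_i$ converges. Hence so does $F$, and
its limit satisfies
\[
(F^\infty)^{\mathsf T}=(c_i/d)\,(V_i^\infty)^{-1}\,W\,
(V_i^{\infty\dag})^{-1}.
\]
Thus $V_i^\infty(F^\infty)^{\mathsf T}V_i^{\infty\dag}=(c_i/d)W$, and
this equation also holds when $c_i=0$. Summing over $i$ and
using~\eqref{eq:kraus} gives $W=\Tr[F^\infty]\one$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Complete models on $\CC^d$ are $d$-universal by
Theorem~\ref{thm:buscemi}. A model of smaller dimension embeds in
$\CC^d$ as an incomplete model. So let $\qT$ be incomplete on $\CC^d$,
and choose a Hermitian $W\ne0$ with $\Tr[W\tau_\xi]=0$ for all $\xi$.
It is not a multiple of $\one$. Take $c\in(0,1]$ as in
Lemma~\ref{lem:gap} with $m=d^4$, and put
\[
\gamma:=\frac1{2d^2-1},\qquad\alpha:=d(d+c)\gamma<1,\qquad
\mL(X):=\gamma\bigl(2d\Tr[X]\one-X\bigr).
\]
The map $\mL$ is a self-dual channel, with
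$(\id\otimes\mL)(\Psi)=\gamma(2\one-\Psi)$. Let $(\omega_\theta)$ be a
complete family on $\CC^d$. Define $\qR$ on $\CC^d\oplus\CC$ and $\qS$
on $\CC^d$ by
\[
\rho_\theta:=(1-\alpha)\omega_\theta\oplus\alpha,\qquad
\sigma_\theta:=\mL(\omega_\theta).
\]

Suppose that $\qR\succ\qS$. By completeness,
$\mL=(1-\alpha)\mE+\alpha\Tr[\,\cdot\,]\,\sigma_*$ for a channel $\mE$
and a state $\sigma_*$. Apply both sides to the second half of $\Psi$
and take the overlap with $\Psi$. This gives $\gamma\ge\alpha/d^2$,
which is false. Hence $\qR\not\succ\qS$.

We now prove $\qT\times\qR\supset\qT\times\qS$. Given a payoff
function $\ell$, set
\[
X_i:=\frac1{|\Xi||\Theta|}\sum_{\xi,\theta}
\ell(\xi,\theta,i)\,\tau_\xi\otimes\omega_\theta.
\]
Note that $\Tr_1[(W\otimes\one)X_i]=0$. We use the duality theorem
of~\cite{holevo,ykl}: for any Hermitian operators $H_i$, the maximum
of $\sum_i\Tr[M_iH_i]$ over POVMs equals the minimum of $\Tr Y$ over
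Hermitian $Y$ with $Y\ge H_i$ for all $i$. The states of
$\qT\times\qR$ are block diagonal, so applying this to each block
gives
\[
\$(\qT\times\qR,\ell)=(1-\alpha)\Tr Y+\alpha\Tr y,
\]
where $Y\ge X_i$ and $y\ge\Tr_2X_i$ for all $i$.

The value $\$(\qT\times\qS,\ell)$ is attained by a POVM with at most
$d^4$ rank-one elements, each assigned a decision. To see this, split
an optimal POVM into rank-one pieces and optimize their weights. This
linear program has $d^4$ equality constraints, so it has an optimum
with at most $d^4$ nonzero weights. From now on let $i$ label these
elements, padded with zeros, and let $X_i$ be the operator of the
assigned decision. Write the elements as
$N_i=d(V_i\otimes\one)\Psi(V_i^\dag\otimes\one)$. The condition
$\sum_iN_i=\one$ is then~\eqref{eq:kraus}.

The operators $Z_i:=Y-X_i$ and $A:=\Tr_2Y-y$ satisfy the remaining
assumptions of Lemma~\ref{lem:gap}. Using~\eqref{eq:total}, we find
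\begin{align*}
\$(\qT\times\qS,\ell)
&=\Tr Y-\sum_i\Tr[N_i\,(\id\otimes\mL)(Z_i)]\\
&=\Tr Y-d\gamma\sum_i\Tr[(2\one-\Psi)\widetilde Z_i]\\
&=\Tr Y-d\gamma\Bigl(d\Tr A+\sum_i(a_i+b_i)\Bigr)\\
&\le\Tr Y-\alpha\Tr A=\$(\qT\times\qR,\ell).
\end{align*}
So $\qT$ is not $d$-universal.
\end{proof}

\section{Information structures and nonlocal games, with one bit}
\label{sec:games}

In this section $\qT=(\tau_0,\tau_1)$ is the pair constructed in
Section~\ref{sec:two}.

Following~\cite{shmaya,buscemi}, we regard a bipartite state as an
\emph{information structure}. We write $\rho_{AB}\supset_A\sigma_{AB'}$
if, for every finite family of Hermitian operators $O_i$ on $A$,
\[
\max_M\sum_i\Tr[(O_i\otimes M_i)\rho_{AB}]\ge
\max_N\sum_i\Tr[(O_i\otimes N_i)\sigma_{AB'}],
\]
where $M$ and $N$ range over POVMs on $B$ and $B'$. Proposition~6
of~\cite{buscemi} characterizes convertibility by adjoining a complete
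structure $\omega_{XY}$. If $X$ is classical, it must then take at
least $d^2$ values. One bit is enough when $Y$ is allowed to be
larger.

\begin{proposition}\label{prop:structures}
Let $\omega_{XY}=\frac12\sum_{\xi=0}^1\proj\xi_X\otimes(\tau_\xi)_Y$.
If $\dim\sH_{B'}\le d$, the following are equivalent:
\begin{enumerate}
\item $\sigma_{AB'}=(\id\otimes\mE)(\rho_{AB})$ for some channel $\mE$;
\item $\omega_{XY}\otimes\rho_{AB}\supset_{XA}
\omega_{XY}\otimes\sigma_{AB'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $1\Rightarrow2$, apply $\mE$ before measuring. Assume~2. Families
with a single operator $O_i$ show that $\rho_A=\sigma_A$. Choose
positive definite operators $F_\theta$ spanning $\Herm(\sH_A)$, put
$\nu_\theta=\Tr[F_\theta\rho_A]>0$, and define models by
\[
\rho_\theta=\nu_\theta^{-1}\Tr_A[(F_\theta\otimes\one)\rho_{AB}],\qquad
\sigma_\theta=\nu_\theta^{-1}\Tr_A[(F_\theta\otimes\one)\sigma_{AB'}].
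\]
The payoff operators
$O_i=\sum_{\xi,\theta}\ell(\xi,\theta,i)\nu_\theta^{-1}\proj\xi\otimes F_\theta$
show that $\qT\times\qR\supset\qT\times\qS$. By Theorem~\ref{thm:two},
some channel takes $\rho_\theta$ to $\sigma_\theta$ for all $\theta$.
Since the $F_\theta$ span, this channel satisfies~1.
\end{proof}

In a \emph{semiquantum game}~\cite{buscemi-games}, a referee sends a
quantum question to each of two players who share a state $\rho_{AB}$.
Each player measures the question jointly with his or her share and
returns a classical answer, without communicating. Call the game a
\emph{$\qT$-game} if the questions are $\tau_\xi$ and $\tau_{\xi'}$ for
independent uniform bits $\xi,\xi'$. The payoff is any real function
of these bits and of the answers $s,s'$. The \emph{value} of
$\rho_{AB}$ is the maximal expected payoff.

A convex combination of product channels is called an \emph{LOSR map}
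(local operations and shared randomness). Buscemi~\cite{buscemi-games}
proved, using complete families of questions, that the values of all
semiquantum games characterize LOSR convertibility. The next result
reduces the questions to two per player.

\begin{proposition}\label{prop:games}
Let $\sigma_{A'B'}$ be a state on $\CC^d\otimes\CC^d$, and let
$\rho_{AB}$ be any finite-dimensional bipartite state. The following
are equivalent:
\begin{enumerate}
\item some LOSR map takes $\rho_{AB}$ to $\sigma_{A'B'}$;
\item in every $\qT$-game with $2d^2+1$ answers per player, the value
of $\rho_{AB}$ is at least that of $\sigma_{A'B'}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The implication $1\Rightarrow2$ holds because shared randomness does
not increase the maximum of a linear payoff. Assume~2, and restrict
$A$ and $B$ to the supports of the marginals, so that
$\rho_A,\rho_B>0$. Fix $\delta\in(0,1)$. By Lemma~\ref{lem:two}, choose
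an extractor and an adapted $N$ with $\mE_N=\mD_\delta$. Let
$p(s,s'|\xi,\xi')$ be the distribution obtained from $\sigma_{A'B'}$
when both players use $N$.

The distributions obtainable from $\rho_{AB}$ form a compact set.
By~2 and the separation theorem, $p$ lies in its convex hull. So
$p=\sum_a\nu_ap_a$ is a finite convex combination with $\nu_a>0$,
where $p_a$ arises from local measurements $M^a$ and $L^a$ on
$\rho_{AB}$.

The affine function $\Delta$ of Lemma~\ref{lem:extract} vanishes on
the first player's marginal of $p$. It is nonnegative on the
corresponding marginal of each $p_a$, which is the table of $M^a$ on
$\rho_A$. It therefore vanishes on all of these, and every $M^a$ is
adapted. The same holds for every $L^a$. Applying~\eqref{eq:readout}
to both factors gives
\[
\sum_a\nu_a(\mE_{M^a}\otimes\mE_{L^a})(\rho_{AB})
=\sum_{s,s'}p(s,s'|0,0)\,\Gamma_s\otimes\Gamma_{s'}
=(\mD_\delta\otimes\mD_\delta)(\sigma_{A'B'}).
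\]
The LOSR maps form a compact set, so letting $\delta\to0$ proves~1.
\end{proof}

\begin{remark}
Take $A$ and $B$ one-dimensional. The states reachable by LOSR maps
are then the separable ones, and all of them have the same value in
every game. Hence \emph{every entangled state on $\CC^d\otimes\CC^d$
beats all separable states in some $\qT$-game}. Neither player can do
with fewer questions. If one player has a single question, that
player's measurement can be carried out in advance, which leaves a
separable state producing the same distribution.
\end{remark}

\section{Conclusions}\label{sec:concl}

For $d\ge2$, let $k_d(n)$ be the smallest number of states in a
$d$-universal model on $\CC^n$, with $k_d(n)=\infty$ if there is none.
Theorems~\ref{thm:two}--\ref{thm:complete} and
Remarks~\ref{rem:reduce} and~\ref{rem:real} give
\[
k_d(n)=\begin{cases}
\infty,&n<d,\\
d^2,&n=d,\\
2\text{ or }3,&d<n\le d^2,\\
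2,&n>d^2.
\end{cases}
\]
Tomographic completeness is therefore required in the quantum
Blackwell theorem only when the auxiliary system has the smallest
possible dimension.

Two points remain open. We have not determined the least dimension of
a universal pair, which lies between $d+1$ and $d^2+1$. Also, our
results concern exact comparison. We give no bound on the payoff gap
that reveals a given conversion error, and it would be useful to know
how much of the quantitative criterion of~\cite{jencova} survives with
two or three auxiliary states.

\appendix

\section{Proof of Lemma~\ref{lem:span}}\label{app:a}

\emph{Exposed vectors.} For $\zeta\in\CC$ let
$t(\zeta)=\one-\zeta U-\bar\zeta U^\dag\in\sT$, and write
$x=|\zeta|^2$. Define polynomials by
\[
u_{-1}=0,\qquad u_0=1,\qquad u_{l+1}(x)=u_l(x)-xu_{l-1}(x).
\]
A block of $l$ consecutive rows and columns of $t(\zeta)$ is a
tridiagonal Toeplitz matrix. Its determinant is $u_l(x)$, and its
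eigenvalues are $1-2|\zeta|\cos\frac{j\pi}{l+1}$ for $j=1,\dots,l$.
Hence
\[
u_l(x)=\prod_{1\le j\le l/2}\Bigl(1-4x\cos^2\frac{j\pi}{l+1}\Bigr).
\]
In particular $u_l(0)=1$, the degree of $u_l$ is
$\lfloor l/2\rfloor$, and all its zeros are real and positive.

Let $|w(\zeta)\>$ have the components $w_k=\zeta^ku_{d-k}(x)$ for
$0\le k\le d$. The recursion gives
$t(\zeta)|w(\zeta)\>=u_{d+1}(x)|0\>$. In the annulus
\begin{equation}\label{eq:annulus}
\Bigl(2\cos\frac\pi{d+2}\Bigr)^{-1}<|\zeta|<
\Bigl(2\cos\frac\pi{d+1}\Bigr)^{-1},
\end{equation}
the operator $t(\zeta)$ has a negative eigenvalue, while its
compression to $\sK_0$ is positive definite. There $u_d(x)$ and
$u_{d-1}(x)$ are positive, and $|w(\zeta)\>$ is exposed.

\emph{The operator $Q$.} For $\mu>0$ put
$Q=\Pi_0-\mu(|0\>\<1|+|1\>\<0|)$. Then
\[
\<w(\zeta)|Q|w(\zeta)\>=h(x)-\mu g(x)(\zeta+\bar\zeta),
\]
where $h(x)=\sum_{k=1}^dx^ku_{d-k}(x)^2$ and $g=u_du_{d-1}$. Choose
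$\mu$ so large that $h(x)<2\mu\sqrt x\,g(x)$ on some interval of
values of $x$ allowed by~\eqref{eq:annulus}. For each such $x$, a
suitable phase of $\zeta$ makes the expression vanish. So the set
$\mathcal Z$ of its zeros in the annulus is infinite.

It now suffices to prove that any Hermitian $X$ with
$\<w(\zeta)|X|w(\zeta)\>=0$ for all $\zeta\in\mathcal Z$ is a multiple
of $Q$. The operators $\proj{w(\zeta)}$ with $\zeta\in\mathcal Z$ then
span $Q^\perp$, and we can select a basis from them.

\emph{Passing to polynomials.} Replace $\bar\zeta$ by an independent
variable $\zeta'$, so that $x=\zeta\zeta'$. The expression
$\<w|X|w\>$ becomes
\[
f_X(\zeta,\zeta')=\sum_{j,k=0}^dX_{jk}\,
\zeta'^j\zeta^k\,u_{d-j}(x)u_{d-k}(x),
\]
a polynomial of total degree at most $2d$. The map $X\mapsto f_X$ is
injective, because the polynomials multiplying the $X_{jk}$ have
distinct lowest-order terms $\zeta'^j\zeta^k$. The polynomial $f_Q$
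has degree exactly $2d$. Indeed, the summands of $h$ have degree at
most $d$ in $x$ and positive leading coefficients, and one of them is
$x^d$; while $g(x)(\zeta+\zeta')$ has total degree $2d-1$.

\emph{Irreducibility of $f_Q$.} In the ring
$\CC[\zeta^{\pm1},\zeta']=\CC[\zeta^{\pm1},x]$ we have
\[
-\zeta f_Q=\mu g(x)\zeta^2-h(x)\zeta+\mu xg(x).
\]
The zeros of $g$ are positive, and $h(x)>0$ for $x>0$. So the
coefficients of this quadratic have no common factor in $\CC[x]$.
Since $g(0)=1$ and $h(0)=0$, Eisenstein's criterion at the prime $x$
shows that the quadratic is irreducible in $\CC[x,\zeta]$. It remains
irreducible when $\zeta$ is inverted. Thus, in any factorization of
$f_Q$ in $\CC[\zeta,\zeta']$, one factor is a constant times a power
of $\zeta$. As $f_Q(0,\zeta')=-\mu\zeta'\ne0$, that factor is
constant.

Finally, suppose that $f_X(\zeta,\bar\zeta)=0$ on $\mathcal Z$. Two
coprime polynomials in two variables have only finitely many common
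zeros, so $f_Q$ divides $f_X$. By the degree bound, $f_X$ is a constant
multiple of $f_Q$. By injectivity, $X$ is a multiple of $Q$.\qed

\end{document}
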